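# MEASURABLE SELECTION WITH NON-NESTED INFORMATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A problem of stochastic optimization is considered in which finitely many decisions are based on different linear observations of a random vector with a density. It is asked whether a Borel constraint which can be satisfied by arbitrary functions of the observations can be satisfied almost surely by measurable ones. The question is settled for every system of such observations. The answer is affirmative if they are nested, independent of ZFC if they are not nested but consist of coordinates in a common basis, and negative in all other cases. For constraints with closed sections, the same trichotomy holds with "tree-like" in place of "nested". For compact sections, the answer is affirmative for coordinate observations and can be negative for others.

**1.1.** Let $P$ be a probability measure with a density on $\Omega=\mathbb R^d$, let $L_1,\dots,L_n$ be real $d\times d$ matrices, and let $\mathcal F_t$ be the σ-algebra generated by the observation $L_t\omega$. A Polish space $X$ and a Borel function $\varphi:X^n\times\Omega\to[0,+\infty]$ define the following problem.

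(I) Minimize $E\varphi(\xi_1(\omega),\dots,\xi_n(\omega),\omega)$ over all $\mathcal F_t$-measurable functions $\xi_t:\Omega\to X$ $(t=1,\dots,n)$.

Two things are required of $\xi_t$: it may use only its own observation, and it must be measurable. Evstigneev [4] solved (I) by dynamic programming for increasing σ-algebras on an arbitrary probability space and costs with compact level sets. His measurable selection theorems show, stage by stage, that the second requirement costs nothing. We ask whether this remains true when the σ-algebras are not nested.

For nested information the answer is contained in the classical theory of analytic sets in dynamic programming [1]. The theory of teams (see [17]) compares measurable strategies with randomized ones and other relaxations, but takes measurability for granted. Nonmeasurable strategies are known to help in hat games with infinitely many players [9]. Hellman and Levy [10] proved a selection theorem for games with countable information sets. To our knowledge, the question has not been studied for finitely many linear observations.

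Our counterexamples under additional axioms adapt the guessing game of Sierpiński, Kuratowski [15] and Freiling [5]. Our use of random reals follows the work of Friedman [6] and Shipman [18] on iterated integrals of nonmeasurable functions, and that of Carlson [3] on extensions of Lebesgue measure. We show that, in a random extension and for coordinate observations, the guessing game is the only obstruction to measurable selection.

**1.2.** A *plan* is a family $\pi=(\pi_1,\dots,\pi_n)$ of arbitrary maps $\Omega\to X$ such that $\pi_t(\omega)$ depends only on $L_t\omega$. A Borel plan is called a *program*. Programs are exactly the families admitted in (I).

A *constraint* is a Borel set $\Gamma\subset X^n\times\Omega$. We call it closed, or compact, if all its sections $\Gamma(\omega)$ are so. A plan *selects* $\Gamma$ if $\pi(\omega)\in\Gamma(\omega)$ outside a $P$-null set. The selection theorem in question is:

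(B) For every Polish $X$, each constraint selected by a plan is selected by a program.

Let (C) and (K) denote the same assertion for closed and for compact constraints. Then (B) ⇒ (C) ⇒ (K).

If (B) holds, no plan does better in (I) than the programs. Indeed, suppose that $\varphi(\pi(\omega),\omega)\le c(\omega)$ with $c$ Borel and integrable. Applying (B) to $\Gamma(\omega)=\{x:\varphi(x,\omega)\le c(\omega)<\infty\}$ gives a program of cost at most $Ec$. Property (C) does the same for costs lower semicontinuous in $x$, and (K) for costs with compact level sets, as in [4].

We say that (B) or (C) *fails completely* if there is a constraint of the corresponding kind which some plan satisfies at every $\omega$ and every program violates almost surely. For the cost $1-1_\Gamma$, this plan has value 0 and all programs have value 1.

The family of subspaces $N_t=\ker L_t$ will be called the *structure*. It is *coordinate* if, in some basis of $\mathbb R^d$, each $N_t$ is spanned by basis vectors. In that basis the $t$th observation amounts to $\omega_{S_t}=(\omega_j)_{j\in S_t}$ for some $S_t\subset\{1,\dots,d\}$. A coordinate structure is

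- *nested* if the sets $S_t$ form a chain under inclusion;
- *tree-like* if, for each $t$, the sets $S_t\cap S_u$ $(u=1,\dots,n)$ form a chain.

We write $\mathfrak c=2^{\aleph_0}$. A *random extension* is a forcing extension by the measure algebra of a Gaussian product measure on $\mathbb R^\kappa$, where $\kappa=\kappa^{\aleph_0}$ is an infinite cardinal. In such an extension $\mathfrak c=\kappa$. Our results are as follows.

**THEOREM 1.** *(a) Property (B) holds for nested structures. (b) Property (C) holds for tree-like structures. (c) Property (K) holds for all coordinate structures.*

**THEOREM 2.** *If the structure is not coordinate, then (C), and hence (B), fails completely.*

**THEOREM 3.** *Let the structure be coordinate.*

*(a) Suppose that every set of reals of cardinality less than $\mathfrak c$ is null, as is the case under the continuum hypothesis or Martin's axiom. Then (B) fails completely unless the structure is nested, and (C) fails completely unless it is tree-like.*

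*(b) In a random extension with $\mathfrak c\ge\aleph_d$, property (B) holds.*

Thus, provided ZFC is consistent, we have the following table.

| Structure | Example | (K) | (C) | (B) |
|---|---|---|---|---|
| nested | $\omega_1;\ (\omega_1,\omega_2)$ | true | true | true |
| tree-like, not nested | $\omega_1;\ \omega_2$ | true | true | independent |
| coordinate, not tree-like | $\omega_1;\ \omega_2;\ (\omega_1,\omega_2)$ | true | independent | independent |
| not coordinate | $\omega_1;\ \omega_2;\ \omega_1+\omega_2$ | not classified | false | false |

We do not determine which non-coordinate structures have property (K). One which does not have it is given in 3.6.

The role of the continuum can be made exact. Given a coordinate structure and a set $I$, consider maps $W_t$ assigning a countable subset of $I$ to each element of $I^{S_t}$. A point $\alpha\in I^d$ is *free* if
$$\alpha_j\notin W_t(\alpha_{S_t})\qquad\text{whenever } j\notin S_t. \tag{1}$$
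The cardinality of $I$ is *large* for the structure if a free point exists for every choice of the maps $W_t$.

**THEOREM 4.** *(a) If a coordinate structure has property (B), then $\mathfrak c$ is large for it.*

*(b) In a random extension, the converse is also true.*

*(c) Let $m\ge1$. It is consistent with ZFC that $\mathfrak c=\aleph_{m+1}$ and (B) holds for all coordinate structures with $\max_t|S_t|\le m$. If $\mathfrak c\le\aleph_m$, then (B) fails for one of these structures.*

**2.1.** This section collects the auxiliary facts. The following are standard.

- Analytic sets are measurable, and they admit measurable selections [13, 18.1 and 21.10].
- If $A\subset Y\times Z$ is analytic and $\mu$ is a probability measure on $Z$, then $\{y:\mu(A_y)=1\}$ is analytic [13, 29.26].
- A structure is coordinate if and only if the lattice generated by the $N_t$ under sums and intersections is distributive [16, Ch. 1, Proposition 7.1].

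In the positive results we may assume that the given plan satisfies the constraint *everywhere*: put $\Gamma(\omega)=X^n$ on a Borel $P$-null set containing the exceptional points. We then construct a program satisfying it Lebesgue almost everywhere. From now on "a.e." refers to Lebesgue measure or, equivalently, to the standard Gaussian measure. In the coordinate case, $\pi_t$ is regarded as a function on $\mathbb R^{S_t}$.

**2.2.** Let $\pi$ be an arbitrary map of $\mathbb R^d$ into a Polish space $Z$. A Borel map $\xi:\mathbb R^d\to Z$ is a *shadow* of $\pi$ if it satisfies a.e. every closed constraint $\Gamma\subset Z\times\mathbb R^d$ which $\pi$ satisfies everywhere. The first lemma is a variant of Valadier's essential supremum of multivalued mappings [19].

**LEMMA 1.** *Every map $\pi:\mathbb R^d\to Z$ has a shadow.*

PROOF. Fix a complete metric on $Z$. Take successively finer countable Borel partitions $\mathcal P_0=\{Z\},\mathcal P_1,\dots$, the cells of $\mathcal P_k$ having diameter at most $2^{-k}$ for $k\ge1$. For each cell $Y$, let $H_Y$ be a Borel measurable hull of $\pi^{-1}(Y)$.

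The hulls of the cells into which $Y$ splits at the next step cover $\pi^{-1}(Y)$, and therefore almost all of $H_Y$. For $\omega$ outside a Borel null set, we can thus define $Y_k(\omega)$ as the first cell of $\mathcal P_k$ which lies in $Y_{k-1}(\omega)$ and whose hull contains $\omega$. These cells shrink to a point $\xi(\omega)$, a Borel function of $\omega$. On the null set we let $\xi$ be constant.

Suppose that $\pi$ satisfies a closed constraint $\Gamma$ everywhere. The analytic set $\{\omega:\Gamma(\omega)\cap Y\ne\emptyset\}$ contains $\pi^{-1}(Y)$, hence almost all of $H_Y$. So for a.e. $\omega$ the closed set $\Gamma(\omega)$ meets every $Y_k(\omega)$, and it contains $\xi(\omega)$. ∎

**LEMMA 2.** *For a tree-like structure, every plan has a shadow which is a program.*

PROOF. We use induction on $d$, the case $d=0$ being trivial. Decisions with $S_t=\emptyset$ are constants, which we keep and substitute in the constraints. So let all $S_t$ be nonempty.

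The relation $S_t\cap S_u\ne\emptyset$ is an equivalence, since two nonempty comparable sets $S_t\cap S_u$ and $S_t\cap S_v$ have a common point. If it has only one class, the least of the sets $S_1\cap S_u$ is nonempty and lies in every $S_u$. This leaves two cases.

*Case 1: there are at least two classes.* Write $\omega=(\omega',\omega'')$ and $\pi=(\pi'(\omega'),\pi''(\omega''))$, where $\omega'$ consists of the coordinates observed by one class. By induction, $\pi'$ and $\pi''$ have shadows $\xi'$ and $\xi''$ which are programs.

Let $\pi$ satisfy a closed constraint $\Gamma$ everywhere. For each fixed $\omega''$, the plan $\pi'$ satisfies everywhere the closed constraint $\{x':(x',\pi''(\omega''))\in\Gamma(\omega',\omega'')\}$, so $\xi'$ satisfies it a.e. This means that $\pi''(\omega'')$ always belongs to
$$\Gamma''(\omega'')=\{x'':(\xi'(\omega'),x'')\in\Gamma(\omega',\omega'')\text{ for a.e. }\omega'\}.$$
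The constraint $\Gamma''$ is Borel by Fubini's theorem, and its sections are closed under limits of sequences. Hence $\xi''$ satisfies it a.e., and $(\xi',\xi'')$ satisfies $\Gamma$ a.e.

*Case 2: a coordinate $j$ belongs to all $S_t$.* Write $\omega=(s,\omega')$ with $s=\omega_j$. Let $Z$ be the Polish space of programs for the tree-like structure $(S_t\setminus\{j\})$, taken modulo null sets, with convergence in Gaussian measure.

There is a Borel map $e$ such that $e(z,\cdot)$ is a program representing $z$, for each $z\in Z$. To obtain it, fix a dense sequence of programs and take the first one within $2^{-k}$ of $z$. Then pass to the limit in $k$ in each component separately, using a fixed point of $X$ where the limit does not exist.

By induction, each plan $\pi(s,\cdot)$ has a shadow $\zeta(s)\in Z$. By Lemma 1, the map $\zeta:\mathbb R\to Z$ has a shadow $\eta$. Define the program $\xi(s,\omega')=e(\eta(s),\omega')$.

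If $\pi$ satisfies a closed constraint $\Gamma$ everywhere, then $\zeta(s)$ always belongs to
$$\widehat\Gamma(s)=\{z\in Z:e(z,\omega')\in\Gamma(s,\omega')\text{ for a.e. }\omega'\}.$$
This constraint is Borel. It is closed because a sequence converging in measure has a subsequence converging a.e. Hence $\eta$ satisfies $\widehat\Gamma$ a.e., and $\xi$ satisfies $\Gamma$ a.e. ∎

**2.3.** Let $F$ assign a countable subset of a cardinal $\kappa$ to each subset of $\kappa$ with at most $m$ elements, where $m\ge1$. A set $H\subset\kappa$ is *free* for $F$ if $F(Y)\cap H\subset Y$ for all $Y\subset H$ with $|Y|\le m$. We use two known results (see [7, §1 and Proposition 5.2]).

- Kuratowski's theorem [15]: every such $F$ has a free set of $m+1$ elements if and only if $\kappa\ge\aleph_{m+1}$.
- Under the generalized continuum hypothesis (GCH), every such $F$ on $\aleph_{m+1}$ has free sets of all finite sizes.

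**LEMMA 3.** *(a) Every $\kappa\ge\aleph_d$ is large for all coordinate structures on $\mathbb R^d$.*

*(b) Under GCH, $\aleph_{m+1}$ is large whenever all $|S_t|\le m$.*

*(c) If $n=d=m+1$ and $S_t=\{1,\dots,d\}\setminus\{t\}$, no infinite $\kappa\le\aleph_m$ is large.*

PROOF. Given the maps $W_t$, let $F(Y)$ be the union of all $W_t(a)$ with $a\in Y^{S_t}$. List $d$ distinct elements of a free set for $F$. The resulting point satisfies (1) for all $t$ with $|S_t|\le m$. This proves (b).

It also proves (a), with $m=d-1$, because (1) is void when $|S_t|=d$. For $d=1$, assertion (a) is obvious.

For (c), take $F$ without a free set of $m+1$ elements. Let $W_t(a)$ consist of the entries of $a$ and of the elements of $F(Y)$ for all sets $Y$ of such entries. The entries of a free point would be distinct and would form a free set for $F$. ∎

**2.4.** Let $M[r]$, $r=(r_\alpha)_{\alpha<\kappa}$, be a random extension of a ground model $M$. We need three standard facts (see [14], [11]).

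(R1) Cardinals are preserved. Every map in $M[r]$ from a set of $M$ to the countable subsets of $\kappa$ is contained, value by value, in such a map belonging to $M$.

(R2) Every real of $M[r]$ lies in $M[r|W]$ for some countable $W\in M$. The model $M[r]$ is a random extension of $M[r|W]$ by the remaining coordinates.

(R3) Conditions are represented by Borel sets of positive measure depending on countably many coordinates. Such a set $G$ forces $r$ to lie in another Borel set $G'$ of $M$, depending on countably many coordinates, if and only if $G\setminus G'$ is null. Every name for a point of a Polish space coded in $M$ is forced to equal $f(r|W)$, for some countable $W$ and Borel $f$ in $M$.

By (R1), $\kappa$ is large for a given structure either in all or in none of the models $M$, $M[r|W]$ and $M[r]$.

**3.1.** We turn to the main results, beginning with the nested and tree-like cases.

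PROOF OF THEOREM 1(a), (b). Assertion (b) follows from Lemma 2.

For (a) we give the classical argument. Let $S_1\subset\dots\subset S_n\subset S_{n+1}=\{1,\dots,d\}$, and write $x^t=(x_1,\dots,x_t)$. Put $\Psi_{n+1}=\Gamma$ and, for $t=n,\dots,1$,
$$\Gamma_t=\{(x^t,\omega_{S_t}):(x^t,\omega_{S_{t+1}})\in\Psi_{t+1}\text{ for a.e. }\omega_{S_{t+1}\setminus S_t}\},$$
$$\Psi_t=\{(x^{t-1},\omega_{S_t}):(x^t,\omega_{S_t})\in\Gamma_t\text{ for some }x_t\}.$$
These sets are analytic. If $\pi$ satisfies $\Gamma$ everywhere, backward induction gives $(\pi^t(\omega),\omega_{S_t})\in\Gamma_t$ for all $\omega$. Hence $\Psi_1=\mathbb R^{S_1}$.

Suppose that $\xi^{t-1}$ has been constructed, with $(\xi^{t-1}(\omega),\omega_{S_t})\in\Psi_t$ a.e. Measurable selection and a change on a null set give a Borel function $\xi_t(\omega_{S_t})$ with $(\xi^t(\omega),\omega_{S_t})\in\Gamma_t$ a.e. By Fubini's theorem, $(\xi^t(\omega),\omega_{S_{t+1}})\in\Psi_{t+1}$ a.e. After $n$ steps we have a program selecting $\Gamma$. ∎

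**3.2.** PROOF OF THEOREM 2. The lattice generated by the $N_t$ is modular and not distributive. By Birkhoff's theorem (see [8]), it contains subspaces $V_0,V_1,V_2,V_3$ such that
$$V_1\cap V_2=V_1\cap V_3=V_0\ne V_1,\qquad V_1\subset V_2+V_3. \tag{2}$$

*The constraint.* Let $\mathbb K\subset\mathbb R$ be a countable field containing the entries of all $L_t$. Let $X$ be the set of sequences $(x(i))_{i\ge1}$ in $\mathbb K^d$ which converge in $\mathbb R^d$. Convergence in $X$ will mean uniform convergence together with eventual constancy of each term.

This space is Polish. It is a closed subset of the product of the Banach space of convergent sequences in $\mathbb R^d$ with $(\mathbb K^d)^{\mathbb N}$, where $\mathbb K^d$ is discrete.

Let $\Gamma(\omega)$ consist of all $x\in X^n$ such that:

(i) $\lim_i x_t(i)=L_t\omega$ for all $t$;

(ii) for each $i$ there is $g\in\mathbb K^d$ with $x_t(i)=L_tg$ for all $t$.

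Then $\Gamma$ is closed in $X^n\times\Omega$.

*The plan.* Take a basis of $\mathbb R$ over $\mathbb K$. Let $q_i:\mathbb R\to\mathbb K$ be a $\mathbb K$-linear map sending each basis element to a rational number within $2^{-i}$ of it. Then $q_i(y)\to y$ for every real $y$. Applied to vectors coordinatewise, $q_i$ commutes with each $L_t$. Hence the plan $\pi_t(\omega)=(q_i(L_t\omega))_{i\ge1}$ satisfies $\Gamma$ everywhere.

*Programs.* Suppose that a program $\xi$ satisfies $\Gamma$ on a Borel set $A$ of positive Lebesgue measure. By (ii), there are Borel maps $g_i:\Omega\to\mathbb K^d$ with $L_tg_i(\omega)=\xi_t(\omega)(i)$ on $A$. They have two properties:
$$g_i(\omega+v)-g_i(\omega)\in N_t\qquad\text{if } v\in N_t\text{ and }\omega,\ \omega+v\in A; \tag{3}$$
$$g_i(\omega)\to\omega\pmod{V_0}\qquad\text{if }\omega\in A. \tag{4}$$
Here (4) follows from (i), because $V_0\supset\bigcap_tN_t$.

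Let $\omega^0$ be a density point of $A$. Put $A^\varepsilon=(A-\omega^0)/\varepsilon$ and $g_i^\varepsilon(z)=g_i(\omega^0+\varepsilon z)$. We write $\Delta_vg(z)=g(z+v)-g(z)$.

Consider a Borel assertion about $z\in\mathbb R^d$ which depends on $\varepsilon$ and on a vector parameter $v$. Say that it holds *asymptotically* if, for every $R$, the measure of the set of $z$ with $|z|\le R$ at which it fails tends to 0 with $\varepsilon$, uniformly in $|v|\le R$. This property is preserved by finite conjunctions, by linear substitutions for the parameter, and by shifting $z$ by a linear function of the parameter. The assertion $z\in A^\varepsilon$ holds asymptotically.

Call a subspace $N$ *good* if the assertion "$\Delta_vg_i^\varepsilon(z)\in N$ for all $i$", with parameter $v\in N$, holds asymptotically. Each $N_t$ is good by (3). An intersection of two good subspaces is good. So is their sum: split $v=v'+v''$ linearly and use
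$$\Delta_{v'+v''}g(z)=\Delta_{v'}g(z+v'')+\Delta_{v''}g(z). \tag{5}$$
Therefore $V_1,V_2,V_3$ are good.

Since differences commute, (2) shows that the assertion
$$\Delta_w\Delta_vg_i^\varepsilon(z)\in V_0\quad\text{for all } i \tag{6}$$
holds asymptotically for $(v,w)\in V_1\times V_2$ and for $(v,w)\in V_1\times V_3$. By (5) and the inclusion $V_1\subset V_2+V_3$, it also holds asymptotically for $(v,w)\in V_1\times V_1$.

Choose $a\in V_1\setminus V_0$ and a linear functional $\ell$ vanishing on $V_0$, with $\ell(a)=1$. The Borel functions
$$F_i(y)=\varepsilon^{-1}\ell\big(g_i^\varepsilon(z+ya)-g_i^\varepsilon(z)\big),\qquad y\in\mathbb R,$$
take countably many values. By (4), (6) and Fubini's theorem, we can fix a small $\varepsilon$ and a point $z\in A^\varepsilon$ such that:

(α) $F_i(y+y')=F_i(y)+F_i(y')$ for all $i$ and all $(y,y')\in[-2,2]^2$ outside a set of area less than $1/10$;

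(β) $F_i(y)\to y$ for all $y\in[0,2]$ outside a set of length less than $1/10$.

We now use the self-correction argument familiar from linearity testing [2]. Fix any $h\in[0,1]$, and apply (α) to the pairs $(y,y'-y)$ and $(y+h,y'-y)$. This gives $\Delta_hF_i(y)=\Delta_hF_i(y')$ for all $(y,y')\in[0,1]^2$ outside a set of area less than $1/5$.

Let $p_i(h)$ be the length of $\{y\in[0,1]:\Delta_hF_i(y)=0\}$. Then $2p_i(h)(1-p_i(h))<1/5$, so $p_i(h)\ne1/2$. Moreover, $p_i(h)$ is the sum, over the countably many level sets $J$ of $F_i$, of the lengths of $[0,1]\cap J\cap(J-h)$. Hence $p_i$ is continuous. Since $p_i(0)=1$, we get $p_i(1)>1/2$ for every $i$.

On the other hand, (β) gives $\Delta_1F_i(y)\to1$ on $[0,1]$ outside a set of length less than $1/10$. Thus $\limsup_ip_i(1)\le1/10$, a contradiction. ∎

**3.3.** PROOF OF THEOREM 4. (a) Suppose that the maps $W_t$, with $I=\mathbb R$, have no free point. Put $X=\mathbb R^{\mathbb N}$ and
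$$\Gamma(\omega)=\{x:\ \omega_j=x_t(k)\text{ for some }t,\text{ some }j\notin S_t\text{ and some }k\}.$$
A plan in which $\pi_t$ lists all elements of $W_t(\omega_{S_t})$ satisfies $\Gamma$ everywhere. For a program, each set $\{\omega_j=\xi_t(\omega_{S_t})(k)\}$ with $j\notin S_t$ is null. So (B) fails completely.

(b) Let $\kappa=\mathfrak c$ be large in $M[r]$, and suppose that in $M[r]$ a plan satisfies a constraint $\Gamma\subset X^n\times\Omega$ everywhere. By (R2), we may enlarge the ground model and assume that $X$ and $\Gamma$ are coded in $M$. By 2.4, $\kappa$ is large in $M$.

Take names $\dot\pi_t$ for maps $\mathbb R^{S_t}\to X$ and a condition $G$ forcing that $\dot\pi$ satisfies $\Gamma$ everywhere. Let $G$ depend on the countable set of coordinates $W_0$.

We work in $M$. Split $\kappa\setminus W_0$ into sets $I_1,\dots,I_d$ of cardinality $\kappa$. By (R3), for each $t$ and each $a\in\prod_{j\in S_t}I_j$ there are a countable set $W_{t,a}$ and a Borel map $f_{t,a}$ such that it is forced that
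$$\dot\pi_t\big((r_{a_j})_{j\in S_t}\big)=f_{t,a}(r|W_{t,a}). \tag{7}$$
Identify each $I_j$ with $\kappa$, and let $W_t(a)$ be the union over $j$ of the images of $W_{t,a}\cap I_j$. Since $\kappa$ is large, there is $\alpha\in I_1\times\dots\times I_d$ such that
$$\alpha_j\notin W_{t,\alpha_{S_t}}\qquad\text{whenever } j\notin S_t. \tag{8}$$

Write a point of $\mathbb R^\kappa$ as $(\omega,\rho)$, where $\omega$ consists of the coordinates $\alpha_1,\dots,\alpha_d$ and $\rho$ of all the others. The set $G$ depends only on $\rho$. By (8), the right-hand side of (7), for $a=\alpha_{S_t}$, has the form $f_t(\omega_{S_t},\rho)$.

Now $G$ forces the plan to satisfy $\Gamma$ at the point $(r_{\alpha_1},\dots,r_{\alpha_d})$. By (R3),
$$\big(f_1(\omega_{S_1},\rho),\dots,f_n(\omega_{S_n},\rho)\big)\in\Gamma(\omega)$$
for almost all $(\omega,\rho)\in G$. By Fubini's theorem, this holds for some fixed $\rho$ and a.e. $\omega$. Thus $\xi_t=f_t(\cdot,\rho)$ is a program in $M$ satisfying $\Gamma$ a.e. The exceptional Borel set remains null in $M[r]$, so the same program selects $\Gamma$ there.

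(c) Take the random extension of a model of GCH with $\kappa=\aleph_{m+1}$. By Lemma 3(b) and 2.4, $\mathfrak c$ is large there for all the structures concerned, and part (b) applies. The last assertion follows from Lemma 3(c) and part (a). ∎

**3.4.** PROOF OF THEOREM 3. Assertion (b) follows from Lemma 3(a) and Theorem 4(b).

For (a), let $X=\mathbb N^{\mathbb N}$. Coding covers by rational intervals, we obtain a Borel set $U\subset X\times\mathbb R$ whose sections $U(x)$ are null and such that every null set lies in one of them. Well-order $\mathbb R$ in type $\mathfrak c$. By hypothesis, for each $y$ we can choose $b(y)\in X$ with $\{y':y'\preceq y\}\subset U(b(y))$.

If the structure is not nested, take $i\in S_s\setminus S_u$ and $j\in S_u\setminus S_s$. Impose the constraint
$$\omega_j\in U(x_s)\quad\text{or}\quad\omega_i\in U(x_u). \tag{9}$$
The plan $\pi_s=b(\omega_i)$, $\pi_u=b(\omega_j)$, with the other decisions constant, satisfies (9) everywhere. In a program, $\xi_s$ does not depend on $\omega_j$, and $\xi_u$ does not depend on $\omega_i$. By Fubini's theorem, the program violates (9) a.e.

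If the structure is not tree-like, we can choose $s,u,i,j$ as above with $i,j\in S_t$ for some $t$. Necessarily $t\ne s,u$. The Borel relation (9) between $x_s,x_u,\omega_i,\omega_j$ is the projection of a closed set along one more copy of $X$. Take this closed set as the constraint, with $x_t$ as the additional variable.

Since $\pi_s$ and $\pi_u$ depend only on $(\omega_i,\omega_j)$, we can choose $\pi_t(\omega_i,\omega_j)$ so that the new constraint holds everywhere. The new constraint implies (9), so every program violates it a.e. ∎

REMARK. Under the continuum hypothesis, nestedness is locally necessary for nonlinear observations as well. Let $h_1,\dots,h_n$ be real Borel observations on any standard probability space, and suppose that the analogue of (B) holds.

Well-order $\mathbb R$ with countable initial segments. For a pair $s\ne u$, let each of the two decisions list its own observation and all predecessors. Then one of them always lists the other's observation. A program doing this a.s. yields a countable Borel partition of almost all of $\Omega$, on each cell of which one of $h_s,h_u$ is a Borel function of the other. Refining over all pairs, we get a countable partition on each cell of which the σ-algebras $\sigma(h_t)$ form a chain.

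**3.5.** The remaining part of Theorem 1 is a statement of ZFC, but we obtain it from Theorem 3 by absoluteness. It is close in spirit to the Aldous–Hoover representation theorem (see [12]).

PROOF OF THEOREM 1(c). Embed $X$ in the Hilbert cube. A compact constraint stays Borel and compact, and values of a program lying outside $X$ can afterwards be replaced by a fixed point of $X$. So we may assume that $X$ is compact and, as in 2.1, that a plan satisfies $\Gamma$ everywhere. The following two statements are then true.

(i) All sections of $\Gamma$ are closed.

(ii) For any finitely many points $\omega^1,\dots,\omega^k$, there are $x^l\in\Gamma(\omega^l)$ such that $x^l_t=x^{l'}_t$ whenever $\omega^l_{S_t}=\omega^{l'}_{S_t}$.

They are $\Pi^1_1$ and $\Pi^1_2$, respectively, in the code of $\Gamma$. By Shoenfield's absoluteness theorem [11, Theorem 25.20], they remain true in a random extension with $\mathfrak c\ge\aleph_d$.

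In that extension, the plans form a product of copies of $X$, which is compact. By (i) and (ii), the sets $\{\pi:\pi(\omega)\in\Gamma(\omega)\}$, $\omega\in\Omega$, are closed and have the finite intersection property. Hence some plan satisfies $\Gamma$ everywhere. By Theorem 3(b), applied with the Gaussian measure, some program satisfies $\Gamma$ a.e.

The existence of such a program is a $\Sigma^1_2$ statement in the code of $\Gamma$. By Shoenfield's theorem again, it holds in the ground model. ∎

**3.6.** Finally, we show that Theorem 1(c) does not extend to all structures. The example uses a derivation of $\mathbb R$, a device used in [20] for a counterexample on sums of ridge functions.

Let $\lambda$ be transcendental, and consider the following forms on $\mathbb R^2$:
$$\ell_1(y)=y_1,\quad \ell_2(y)=y_2,\quad \ell_3(y)=y_1+y_2,\quad \ell_4(y)=y_1+\lambda y_2.$$
Let $\omega=(y,z)\in\mathbb R^2\times\mathbb R^2$ be standard Gaussian, and let the $t$th observation be $(\ell_t(y),\ell_t(z))$. Take $X=\mathbb R/\mathbb Z$ and the compact constraint
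$$x_1+x_2+x_3+x_4=y_2\,\ell_4(z)\pmod 1. \tag{10}$$

With $(c_1,\dots,c_4)=(\lambda-1,\ \lambda-\lambda^2,\ -\lambda,\ 1)$, we have $\sum_tc_t\ell_t(y)\ell_t(z)=0$ identically. Let $\partial$ be a derivation of the field $\mathbb R$ with $\partial\lambda=1$. Then $\partial\ell_t(y)=\ell_t(\partial y)$ for $t\le3$, while $\partial\ell_4(y)=\ell_4(\partial y)+y_2$. Hence the plan $\pi_t=c_t\,\ell_t(z)\,\partial\ell_t(y)$ satisfies (10) everywhere.

Suppose that Borel functions $x_t=f_t(\ell_t(y),\ell_t(z))$ satisfy (10) a.e. Fix $t$, and take one difference along each $N_s$, $s\ne t$. This annihilates the other three terms and the quadratic right-hand side. The $t$th observation maps each such $N_s$ onto $\mathbb R^2$, so all third differences of $f_t$ vanish a.e.

Therefore $\Delta_{(p,0)}\Delta_{(0,q)}f_t$ is a.e. constant. This constant is additive in $p$ and in $q$, and it is continuous because translation is continuous in measure. So it equals $b_tpq$ modulo 1 for some real $b_t$.

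Differencing (10) along $(y,0)$ and $(0,z)$ now gives
$$\sum_tb_t\,\ell_t(y)\ell_t(z)=y_2(z_1+\lambda z_2)$$
modulo 1 for all $y,z$, and hence exactly. The left-hand side is symmetric in $y$ and $z$, and the right-hand side is not. Thus (K) fails for this structure.
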